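# FedHybrid Revisited: A Short Proof of Linear Convergence for Hybrid Federated Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedHybrid, due to Niu and Wei, is a primal-dual method for server-client networks in which each client takes either gradient-type or Newton-type steps. We give a short, self-contained proof of its Q-linear convergence for strongly convex objectives. The proof uses one expansion of the augmented Lagrangian, taken at the current iterate and at the inner minimizer. It never differentiates the dual function and never eliminates the server variable. We keep the original performance metric, admit larger stepsizes, and obtain a contraction constant within a factor of two of the best possible. We also show that the constant printed in the original theorem contains a misprint, and that the statement is false unless it is corrected.

## 1 Introduction

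In federated optimization, $n$ clients train a common model by exchanging messages with one server, while their data stay local. Client $i$ holds a function $f_i:\mathbb R^d\to\mathbb R$, and the task is to minimize $\sum_i f_i(\omega)$. Giving the server a copy $x_0$ of $\omega$ and client $i$ a copy $x_i$ leads to the consensus problem

$$
\min_{\tilde x}\ f(x)=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t. }\ W\tilde x=0, \tag{1.1}
$$

where $x=(x_1,\dots,x_n)$, $\tilde x=(x_0,x)$ and $(W\tilde x)_i=x_0-x_i$.

Clients seldom have equal computing power. Niu and Wei [1] designed FedHybrid so that some clients can use local Hessians while the others use only gradients. Their main result [1, Theorem 4.1] says that a weighted sum of the dual gap and the primal tracking error contracts at every iteration, however the clients are divided. Its proof goes through eleven lemmas, including a formula for the dual Hessian and two coupled error recursions. We show that this machinery can be avoided.

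**Contributions.** First, we give a direct proof of the theorem, with the following replacements.

| In [1] | Here |
|---|---|
| The dual Hessian is computed, then bounded through a Schur complement. | We use weak duality at one feasible point and complete one square. |
| The server variable is eliminated, and three lemmas relate the reduced Lagrangian to the original one. | The server update can only lower the Lagrangian, so we hold the server fixed. |
| Two coupled recursions are derived, with nested estimates for the change in $W\tilde x^k$. | We bound the metric as a single function. The new residual $W\tilde x^{k+1}$ never appears. |
| The recursions are combined through an eigenvalue bound for a matrix polynomial. | The dual terms collapse to a difference of two squares. |

Second, the proof allows larger stepsizes and improves the contraction constant by the factor $13/3$. Third, an explicit example shows that the new constant cannot be doubled. The same example shows that one occurrence of $m$ in the printed statement of [1, Theorem 4.1] must be read as $\ell$, as it is in the proof given there (Remark 4.3).

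**Related Work.** We begin with hybrid methods. Niu and Wei extended FedHybrid to general networks in DISH [2] and to minimax problems in GRAND [3]. Both analyses again combine coupled inequalities for the two errors, and together with [1] they are the closest work to ours. Li, Voulgaris and Freris [4] analyze a different hybrid algorithm.

A second line of work concerns primal-dual methods in general. Hong and Luo [5] used the sum of a primal and a dual gap as a potential for ADMM. Yang, Kiyavash and He [6] used a weighted sum for alternating gradient descent ascent. Our potential, including its weights, is the one in [1]. Alghunaim and Sayed [7] give a short proof for the primal-dual gradient method with fixed scalar stepsizes, a setting that excludes the iteration-dependent matrices of FedHybrid.

Several of our inequalities are classical, although we prove each one. The smoothness bound (A.2) for the augmented dual goes back to Rockafellar [8]. The two upper bounds on the errors in Lemma 4.4 are gradient-dominance inequalities in the sense of Polyak [9], and they also occur in [1]. Writing an inexact gradient step as a difference of squares is a standard device; see, for example, [10].

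**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|y\|_S^2=\langle y,Sy\rangle$. A tilde marks a vector with a server block, as in $\tilde s=(s_0,s)$. Note that $W(0,s)=-s$, and that $\|Sy\|^2\le\gamma\|y\|_S^2$ whenever $0\preceq S\preceq\gamma I$.

## 2 Preliminaries

This section fixes the setting of [1] and records the expansion on which the analysis rests.

**Assumption 2.1.** Each $f_i$ is twice continuously differentiable, and $m_iI\preceq\nabla^2f_i\preceq\ell_iI$ with $0<m_i\le\ell_i<\infty$.

The assumption is in force throughout. We put $m=\min_i m_i$ and $\ell=\max_i\ell_i$.

**Dual Problem.** Fix $\mu>0$. The augmented Lagrangian of (1.1) and its dual function are

$$
\tilde L(\tilde x,\lambda)=f(x)+\langle\lambda,W\tilde x\rangle+\frac\mu2\|W\tilde x\|^2,\qquad g(\lambda)=\min_{\tilde x}\tilde L(\tilde x,\lambda).
$$

The quadratic form $m\|s\|^2+\mu\|W\tilde s\|^2$ is positive definite in $\tilde s$. Hence $\tilde L(\cdot,\lambda)$ is strongly convex and has a unique minimizer $\tilde x^*(\lambda)$.

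Let $\omega^*$ minimize $\sum_i f_i$, and set $\lambda_i^*=\nabla f_i(\omega^*)$. The feasible point $(\omega^*,\dots,\omega^*)$ is stationary for $\tilde L(\cdot,\lambda^*)$. Therefore $g(\lambda^*)=\sum_i f_i(\omega^*)=\max g$.

**Expansion of $\tilde L$.** Apart from $f$, the function $\tilde L$ is quadratic. So for all $\tilde y,\tilde s,\lambda,t$,

$$
\tilde L(\tilde y+\tilde s,\lambda+t)=\tilde L(\tilde y,\lambda)+\langle\nabla_{\tilde x}\tilde L(\tilde y,\lambda),\tilde s\rangle+\langle t,W\tilde y+W\tilde s\rangle+\frac\mu2\|W\tilde s\|^2+R, \tag{2.1}
$$

where $R=f(y+s)-f(y)-\langle\nabla f(y),s\rangle$. By Taylor's theorem, $\frac m2\|s\|^2\le R\le\frac\ell2\|s\|^2$.

## 3 Algorithm

We recall FedHybrid [1, Algorithm 1]. The clients are partitioned into a gradient-type set $J_1$ and a Newton-type set $J_2$. Let $D_i^k=I$ for $i\in J_1$ and $D_i^k=\nabla^2f_i(x_i^k)+\mu I$ for $i\in J_2$. Given stepsizes $a_i,b_i>0$, form the block diagonal matrices

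$$
P^k=\operatorname{diag}\{a_i(D_i^k)^{-1}\}_{i\in[n]},\qquad Q^k=\operatorname{diag}\{b_iD_i^k\}_{i\in[n]}.
$$

One iteration is

$$
x^{k+1}=x^k-P^k\nabla_x\tilde L(\tilde x^k,\lambda^k),\qquad
\lambda^{k+1}=\lambda^k+Q^kW\tilde x^k,\qquad
x_0^{k+1}=c(x^{k+1},\lambda^{k+1}), \tag{3.1}
$$

where $\nabla_x\tilde L(\tilde x,\lambda)=\nabla f(x)-\lambda-\mu W\tilde x$ and $c(x,\lambda)=\frac1n\sum_i(x_i-\lambda_i/\mu)$.

Since $\nabla_{x_0}\tilde L(\tilde x,\lambda)=\mu n\,(x_0-c(x,\lambda))$, the server update minimizes $\tilde L$ exactly over $x_0$. We call a state $(\tilde x,\lambda)$ *consistent* if $x_0=c(x,\lambda)$, or equivalently if $\nabla_{x_0}\tilde L(\tilde x,\lambda)=0$. Every iterate with $k\ge1$ is consistent, and so is $(\tilde x^*(\lambda),\lambda)$.

## 4 Convergence Analysis

Section 4.1 states the results and Section 4.2 lays out the argument. Complete proofs are in the appendices.

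**Performance Metric.** As in [1], the primal tracking error, the dual gap and their weighted sum at a state $(\tilde x,\lambda)$ are

$$
\Delta_{\tilde x}=\tilde L(\tilde x,\lambda)-g(\lambda),\qquad
\Delta_\lambda=g(\lambda^*)-g(\lambda),\qquad
\Delta=13\Delta_\lambda+\Delta_{\tilde x}.
$$

All three are nonnegative. A superscript $k$ denotes the value at $(\tilde x^k,\lambda^k)$.

### 4.1 Linear Rate under Strong Convexity

Only the extreme eigenvalues of $P^k$ and $Q^k$ matter, so we state the result in those terms.

**Theorem 4.1.** *Let $P^k,Q^k$ in (3.1) be any symmetric matrices such that, for positive constants $\underline\alpha,\underline\beta,\beta$,*

$$
\underline\alpha I\preceq P^k\preceq\frac{I}{\ell+2\mu},\qquad
\underline\beta I\preceq Q^k\preceq\beta I,\qquad
\beta\le\min\Big\{\frac{4\mu}5,\ \frac{\underline\alpha\,m(\mu+m)}{15}\Big\}. \tag{4.1}
$$

*If $(\tilde x^k,\lambda^k)$ is consistent, which is automatic for $k\ge1$, then*

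$$
\Delta^{k+1}\le\Big(1-\frac{\underline\beta}{\mu+\ell}\Big)\Delta^k.
$$

To specialize to FedHybrid, let $\underline h_i=\overline h_i=1$ for $i\in J_1$, and let $\underline h_i=m_i+\mu$ and $\overline h_i=\ell_i+\mu$ for $i\in J_2$.

**Corollary 4.2** (the theorem of Niu and Wei). *Let $\underline\alpha=\min_i a_i/\overline h_i$ and $\underline\beta=\min_i b_i\underline h_i$. Suppose that, for all $i\in[n]$,*

$$
a_i\le\frac{\underline h_i}{22\mu/9+2\ell},\qquad
b_i\le\frac{\min\{\mu/9,\ \underline\alpha m^2/21\}}{\overline h_i}. \tag{4.2}
$$

*Then, from any initialization and for all $k\ge0$, FedHybrid satisfies*

$$
\Delta^{k+1}\le(1-\rho)\Delta^k,\qquad
\rho=\min\Big\{\frac{3\underline\beta}{13(\mu+\ell)},\ \frac{m\underline\alpha}2\Big\}.
$$

**Remark 4.3.** The stepsize conditions and the metric in Corollary 4.2 are exactly those of [1, Theorem 4.1]. Two points need comment.

1. The printed statement in [1] has $\mu+m$ in place of $\mu+\ell$ in $\rho$. The proof in [1, Appendix B] ends with $\mu+\ell$, as above. Section 5 shows that the printed version is false.
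2. The proof in [1] uses $x_0^k=c(x^k,\lambda^k)$ for every $k$, including $k=0$. Under that convention the corollary follows at once from Theorem 4.1. The algorithm as written accepts any $x_0^0$, so Appendix C covers this additional case.

### 4.2 Proof Sketch

The idea is to treat

$$
\Delta=13g(\lambda^*)+\tilde L(\tilde x,\lambda)-14g(\lambda) \tag{4.3}
$$

as a single function. Expanding at $\tilde x$ bounds $\tilde L$ from above, and expanding at $\tilde x^*(\lambda)$ bounds $g$ from below. Fix a consistent state $(\tilde x,\lambda)$ and write

$$
u=\nabla_x\tilde L(\tilde x,\lambda),\qquad v=W\tilde x,\qquad w=W\tilde x^*(\lambda).
$$

**Step 1.** We compare the two errors with these three vectors. The bound on $\Delta_\lambda$ comes from moving every client block of $\tilde x^*(\lambda)$ onto the server block, which produces a feasible point.

**Lemma 4.4.** *At a consistent state,*

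$$
\Delta_\lambda\le\frac{\mu+\ell}2\|w\|^2,\qquad
\frac{\mu+m}2\|v-w\|^2\le\Delta_{\tilde x}\le\frac1{2m}\|u\|^2.
$$

**Step 2.** We bound the change in $\Delta$ under an arbitrary move of the clients and multipliers.

**Lemma 4.5.** *For $s,t\in\mathbb R^{nd}$, let $\Delta^+$ be the metric at the consistent state with client variables $x+s$ and multiplier $\lambda+t$. Then*

$$
\Delta^+-\Delta\le\Big[\langle u,s\rangle+\frac{\ell+2\mu}2\|s\|^2\Big]+\Big[\langle v-14w,t\rangle+\frac{15}{2\mu}\|t\|^2\Big]. \tag{4.4}
$$

**Step 3.** We insert $s=-P^ku$ and $t=Q^kv$. The right side of (4.4) is then at most

$$
-\tfrac12\|u\|_{P^k}^2+7\|v-w\|_{Q^k}^2-7\|w\|_{Q^k}^2,
$$

and the three inequalities of Lemma 4.4 handle these three terms. The lemmas are proved in Appendix A and the theorem in Appendix B.

## 5 A Worst-Case Example

This section shows that the rate must depend on $\mu+\ell$.

**Setup.** Take $n=d=2$ and $f_1(\omega)=f_2(\omega)=\frac12(m\omega_1^2+\ell\omega_2^2)$. Both clients are gradient-type with common stepsizes $a,b$, so $\underline\alpha=a$ and $\underline\beta=b$. Here $g(\lambda^*)=0$.

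Let $\xi=(0,1)$, and let $\lambda$ be any multiple of $(\xi,-\xi)$. The gradient of $\tilde L(\cdot,\lambda)$ vanishes at $x_0=0$, $x=\lambda/(\mu+\ell)$. This point is therefore $\tilde x^*(\lambda)$, and

$$
W\tilde x^*(\lambda)=-\frac{\lambda}{\mu+\ell},\qquad \Delta_\lambda=\frac{\|\lambda\|^2}{2(\mu+\ell)}.
$$

**Results.** Start from the consistent state $\lambda^0=(\xi,-\xi)$, $\tilde x^0=\tilde x^*(\lambda^0)$. Then $\Delta^0=13\Delta_\lambda^0>0$ and $\lambda^1=(1-b/(\mu+\ell))\lambda^0$. Hence

$$
\Delta^1\ge13\Delta_\lambda^1=\Big(1-\frac b{\mu+\ell}\Big)^2\Delta^0>\Big(1-\frac{2\underline\beta}{\mu+\ell}\Big)\Delta^0. \tag{5.1}
$$

So the constant in Theorem 4.1 cannot be doubled, for any $m$, $\ell$ and $\mu$.

Now take $m=\mu=1$, $\ell=19$, $a=1/41$ and $b=a/21$, which satisfy (4.2). The printed statement in [1] would give $\Delta^1\le(1-3b/26)\Delta^0$. But (5.1) gives $\Delta^1>(1-b/10)\Delta^0$, and $1/10<3/26$.

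## 6 Conclusion

The linear convergence of FedHybrid follows from expanding the augmented Lagrangian at two points, with no second-order analysis of the dual function. Because Theorem 4.1 uses only (4.1), it also covers quasi-Newton scalings and clients that switch update type, as long as those bounds hold. Like the original result, it does not explain the speedup observed in [1] when more clients use Newton-type steps. That would require relating $P^k$ and $Q^k$ to the local curvature.

## A Proof of Lemmas

Write $\tilde x^*=\tilde x^*(\lambda)$. The gradient term in (2.1) vanishes at $\tilde y=\tilde x^*$, so for all $\tilde r$ and $t$,

$$
\tilde L(\tilde x^*+\tilde r,\lambda+t)=g(\lambda)+\langle t,w+W\tilde r\rangle+\frac\mu2\|W\tilde r\|^2+R,\qquad \frac m2\|r\|^2\le R\le\frac\ell2\|r\|^2. \tag{A.1}
$$

### A.1 Proof of Lemma 4.4

The point $\tilde y=\tilde x^*+(0,w)$ satisfies $W\tilde y=0$, so $\tilde L(\tilde y,\cdot)$ is constant. By (A.1) with $t=0$,

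$$
g(\lambda^*)\le\tilde L(\tilde y,\lambda^*)=\tilde L(\tilde y,\lambda)\le g(\lambda)+\frac{\mu+\ell}2\|w\|^2.
$$

Next let $\tilde e=\tilde x-\tilde x^*$, so that $W\tilde e=v-w$. Both $(\tilde x,\lambda)$ and $(\tilde x^*,\lambda)$ are consistent, so $e_0$ is the mean of $e_1,\dots,e_n$. Hence $\|W\tilde e\|^2=\sum_i\|e_i-e_0\|^2\le\|e\|^2$, and (A.1) gives

$$
\Delta_{\tilde x}\ge\frac\mu2\|W\tilde e\|^2+\frac m2\|e\|^2\ge\frac{\mu+m}2\|v-w\|^2.
$$

Finally, $\nabla_{\tilde x}\tilde L(\tilde x,\lambda)=(0,u)$ by consistency. So (2.1) at $\tilde x$, with $\tilde s=-\tilde e$ and $t=0$, gives

$$
\Delta_{\tilde x}\le\langle u,e\rangle-\frac m2\|e\|^2\le\frac1{2m}\|u\|^2.\qquad\square
$$

### A.2 Proof of Lemma 4.5

In (A.1) we have $R\ge0$ and $\langle t,W\tilde r\rangle+\frac\mu2\|W\tilde r\|^2\ge-\frac1{2\mu}\|t\|^2$. Minimizing over $\tilde r$ yields

$$
g(\lambda+t)\ge g(\lambda)+\langle w,t\rangle-\frac1{2\mu}\|t\|^2. \tag{A.2}
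$$

Let $\tilde L^+$ be the value of $\tilde L$ at the new state. The new server variable minimizes $\tilde L$, so $\tilde L^+\le\tilde L(\tilde x+(0,s),\lambda+t)$. Apply (2.1) at $\tilde x$ with $\tilde s=(0,s)$, and use $-\langle t,s\rangle\le\frac\mu2\|s\|^2+\frac1{2\mu}\|t\|^2$:

$$
\tilde L^+\le\tilde L(\tilde x,\lambda)+\langle u,s\rangle+\frac{\ell+2\mu}2\|s\|^2+\langle v,t\rangle+\frac1{2\mu}\|t\|^2. \tag{A.3}
$$

By (4.3), subtracting $14$ times (A.2) from (A.3) gives (4.4). $\square$

## B Proof of Theorems

### B.1 Proof of Theorem 4.1

Drop the superscript $k$, and take $s=-Pu$ and $t=Qv$ in Lemma 4.5. Since $P\preceq I/(\ell+2\mu)$, the first bracket in (4.4) is at most $-\frac12\|u\|_P^2$. Since $Q\preceq\frac{4\mu}5I$, we have $\frac{15}{2\mu}\|t\|^2\le6\|v\|_Q^2$. The second bracket is therefore at most

$$
7\|v\|_Q^2-14\langle w,Qv\rangle=7\|v-w\|_Q^2-7\|w\|_Q^2.
$$

Using Lemma 4.4, and then $m\underline\alpha\ge15\beta/(\mu+m)$ from (4.1), we obtain

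$$
\begin{aligned}
\Delta^+-\Delta
&\le-\frac{\underline\alpha}2\|u\|^2+7\beta\|v-w\|^2-7\underline\beta\|w\|^2\\
&\le-\Big(m\underline\alpha-\frac{14\beta}{\mu+m}\Big)\Delta_{\tilde x}-\frac{14\underline\beta}{\mu+\ell}\Delta_\lambda\\
&\le-\frac{\beta}{\mu+m}\Delta_{\tilde x}-\frac{14\underline\beta}{\mu+\ell}\Delta_\lambda
\ \le\ -\frac{\underline\beta}{\mu+\ell}\,\Delta.\qquad\square
\end{aligned}
$$

### B.2 Proof of Corollary 4.2

Put $\beta=\min\{\mu/9,\ \underline\alpha m^2/21\}$. Since $\underline h_iI\preceq D_i^k\preceq\overline h_iI$, condition (4.2) gives

$$
\underline\alpha I\preceq P^k\preceq\frac I{2(\mu+\ell)},\qquad \underline\beta I\preceq Q^k\preceq\beta I. \tag{B.1}
$$

Thus (4.1) holds. As $\rho\le\underline\beta/(\mu+\ell)$, Theorem 4.1 proves the claim for every $k\ge1$, and also for $k=0$ if the initial state is consistent. Appendix C treats the first step from an inconsistent state. $\square$

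## C Details for an Arbitrary Initial Server Variable

This case lies outside the analysis in [1]. We assume (4.2), take $\beta$ as in Section B.2, and show that $\Delta^1\le(1-\rho)\Delta^0$ for every $x_0^0$.

Let $u,v,w,\Delta_{\tilde x},\Delta_\lambda,\Delta$ refer to the consistent state with client variables $x^0$ and multiplier $\lambda^0$. Write $P=P^0$ and $Q=Q^0$. Let $z\in\mathbb R^{nd}$ have every block equal to $x_0^0-c(x^0,\lambda^0)$. By (2.1),

$$
\Delta^0=\Delta+\frac\mu2\|z\|^2.
$$

The first iteration makes the moves $s=-P(u-\mu z)$ and $t=Qp$, where $p=v+z$. Lemma 4.5 applies to these moves, with $\Delta^+=\Delta^1$.

**First bracket.** Set $\theta=\mu/(\mu+\ell)$. By (B.1) and Lemma 4.4, the first bracket in (4.4) is at most

$$
-\langle u,P(u-\mu z)\rangle+\tfrac12\|u-\mu z\|_P^2
=\tfrac12\|\mu z\|_P^2-\tfrac12\|u\|_P^2
\le\frac{\theta\mu}4\|z\|^2-m\underline\alpha\,\Delta_{\tilde x}.
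$$

**Second bracket.** Let $\delta=v-w$, so that $v-14w=\delta-13w$. We have $\frac{15}{2\mu}\|t\|^2\le\frac56\|p\|_Q^2$ because $\beta\le\mu/9$. Also $\langle\delta,Qp\rangle\le\frac32\|\delta\|_Q^2+\frac16\|p\|_Q^2$. So the second bracket is at most

$$
\tfrac32\|\delta\|_Q^2+\|p\|_Q^2-13\langle w,Qp\rangle
\le\tfrac32\|\delta\|_Q^2+4\|p-w\|_Q^2-\tfrac32\|w\|_Q^2,
$$

where the two sides differ by $3\|p+\frac56w\|_Q^2+\frac5{12}\|w\|_Q^2\ge0$.

By Section A.1, the blocks $e_0-e_i$ of $\delta$ sum to zero. Hence $\delta\perp z$, and $\|p-w\|^2=\|\delta\|^2+\|z\|^2$. By (B.1) and Lemma 4.4, the second bracket is at most

$$
\frac{11\beta}{\mu+m}\Delta_{\tilde x}+4\beta\|z\|^2-\frac{3\underline\beta}{\mu+\ell}\Delta_\lambda.
$$

**Sum of the brackets.** We have $m\underline\alpha-\frac{11\beta}{\mu+m}\ge\frac{4\beta}{\mu+m}\ge\rho$ and $\frac{3\underline\beta}{\mu+\ell}\ge13\rho$. Therefore

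$$
\Delta^1\le(1-\rho)\Delta+\Big(\frac{8\beta}\mu+\frac\theta2\Big)\frac\mu2\|z\|^2.
$$

It remains to show that $8\beta/\mu+\theta/2\le1-\rho$. Since $\rho\le\theta/39$, it suffices that $8\beta/\mu+5\theta/9\le1$.

- If $\ell\ge4\mu$, then $\theta\le1/5$, and the left side is at most $8/9+1/9=1$.
- If $\ell<4\mu$, we use $\underline\alpha\le1/(2\ell)$ and $m\le\ell$ to get $\beta\le\ell/42$. Then $8\beta/\mu\le\ell/(5\mu)\le\ell/(\mu+\ell)=1-\theta$.

In both cases $\Delta^1\le(1-\rho)\Delta^0$. $\square$
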